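# A Feasibility Rate without Constraint Qualifications for the Subgradient-Type Extrapolation Cyclic Method with Relaxed Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what extrapolation contributes to the subgradient-type extrapolation cyclic method of Promsinchai and Nimana for strongly monotone equilibrium problems. The operators are metric projections, or fixed under-relaxations of them, onto finitely many intersecting closed convex sets. Under a condition that holds for all the power step sizes proposed with the method, we prove that the distance from the $n$th iterate to every set is $O(\alpha_n)$, where $\alpha_n$ is the weight of the subgradient. Neither regularity of the sets nor Lagrange multipliers are required. If the extrapolation is removed or capped, no bound $O(\alpha_n^{s})$ with $s>1/2$ holds in general, even in the plane. We also show that the extrapolation function is bounded on bounded sets exactly when the sets are boundedly linearly regular.

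**Keywords:** constraint qualification; cutter; equilibrium problem; extrapolation; feasibility rate; linear regularity

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We study the following problem.

**Problem 1 (BEP).** *Let $C_1,\dots,C_m\subset\mathcal H$ be closed convex sets with $C:=\bigcap_iC_i\neq\emptyset$, and let*
$$T_i:=(1-\theta_i)Id+\theta_iP_{C_i},\qquad \theta_i\in(0,1],$$
*so that $\operatorname{Fix}T_i=C_i$. Given $f:\mathcal H\times\mathcal H\to\mathbb R$ with $f(x,x)=0$ for all $x$, find $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$.*

Subgradient methods for equilibrium problems over fixed-point sets were developed by Iiduka and Yamada [1] and by Thuy and Hai [2]. Promsinchai and Nimana [3] combined the method of [2] with the extrapolation of Cegielski and Censor [4]. With $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$, the extrapolation function is
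$$\sigma(x):=\frac{\sum_{i=1}^m\langle Tx-S_{i-1}x,\,S_ix-S_{i-1}x\rangle}{\|Tx-x\|^2}\quad(x\notin C),\qquad \sigma(x):=1\quad(x\in C).\tag{1}$$
The method of [3] moves against the direction $\sigma(x^n)(x^n-Tx^n)+\alpha_nw^n$, where $w^n$ is a diagonal subgradient and $\alpha_n\to0$. Its strong convergence is proved in [3] for cutters satisfying the demi-closedness principle. That theorem gives no rate, so it does not show what is gained by computing $\sigma$. Moreover, [3] points out that $\sigma$ can be very large and regards this as a source of instability. This suggests a question: *what does the factor $\sigma$ achieve, and are its large values needed?*

We answer it in terms of the constraint violation
$$\Delta(x):=\Big(\sum_{i=1}^m\operatorname{dist}(x,C_i)^2\Big)^{1/2}.$$

Earlier quantitative results for related methods rely on regularity. Bargetz, Kolobov, Reich and Zalas [5] obtained linear rates for extrapolated feasibility methods under bounded linear regularity. The incremental projection methods of [6,7] use linear regularity, and the exact penalty method of [8] uses a relative-interior condition. Without such assumptions, the available estimate of $\Delta(x)$ in terms of $\|x-Tx\|$ loses a square root; see Reich and Zalas [9] (Lemma 3.1).

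We show that extrapolation avoids this loss. Under Assumption 1 below, Theorem 1 gives
$$\limsup_{n\to\infty}\frac{\Delta(x^n)}{\alpha_n}\le K\limsup_{n\to\infty}\|w^n\|,$$
where $K$ depends only on $m$ and $\min_i\theta_i$. Thus the bound holds for every late iterate, with a constant independent of the geometry of the sets. If $\sigma(x^n)$ is replaced by any bounded sequence, and the other parameters are kept, no exponent above $1/2$ holds in general (Example 2). We know of no earlier result of this kind for extrapolated cyclic methods.

We also determine when $\sigma$ is large. Its supremum on a ball centered in $C$ is comparable to the square of the linear regularity constant (Theorem 2). If $f$ is upper semicontinuous in its first argument and multipliers do not exist, the weighted means of $\sigma(x^n)$ tend to infinity (Theorem 3).

Our operators include both types tested in [3], since the subgradient projection of $\frac12\operatorname{dist}(\cdot,C_i)^2$ is $\frac12(Id+P_{C_i})$. Theorems 1 and 2 fail for general cutters (Example 3).

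Section 2 contains the tools. Section 3 states the algorithm and proves the main results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We refer to [10] for standard facts. We write $\partial_2f(x,x):=\partial f(x,\cdot)(x)$, and $N_{C_i}$ denotes the normal cone of $C_i$. The family $\{C_i\}$ is *boundedly linearly regular* if $\operatorname{dist}(\cdot,C)/\Delta$ is bounded on every bounded subset of $\mathcal H\setminus C$. Each $T_i$ is firmly nonexpansive, so it is a cutter satisfying the demi-closedness principle.

Put
$$R_ix:=S_{i-1}x-S_ix,\qquad Rx:=(R_1x,\dots,R_mx),\qquad Gx:=x-Tx=\sum_iR_ix,$$
$$Yx:=(Rx,Gx)\in\mathcal H^{m+1},\qquad \nu(x):=\|Yx\|.$$
Since $\sum_{j\le i}\langle R_ix,R_jx\rangle=\frac12\nu(x)^2$, where the sum runs over both indices, (1) takes the known form [4,5]
$$\sigma(x)=\frac{\nu(x)^2}{2\|Gx\|^2}=\frac12+\frac{\|Rx\|^2}{2\|Gx\|^2}\qquad(x\notin C).\tag{2}$$
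We fix the constants
$$\ell:=\frac{m}{\min_i\theta_i}\ge1,\qquad c:=4\ell^2,\qquad \varepsilon:=(100c)^{-4}.$$

**Lemma 1.** *For all $x,z\in\mathcal H$, the following hold.*

*(i) $\|Yx-Yz\|^2\le2\langle Gx-Gz,x-z\rangle$. In particular, $G$ is monotone and $Y$ is $2$-Lipschitz.*

*(ii) $\langle Gx,z-x\rangle\le\ell\,\nu(x)\|Yz-Yx\|$.*

*(iii) $\langle Gx,z-x\rangle\le\|Rx\|\Delta(z)-\frac12\nu(x)^2$.*

*(iv) $\Delta(x)\le\ell\,\nu(x)$.*

**Proof.** Firm nonexpansiveness gives
$$\|R_ix-R_iz\|^2\le\|S_{i-1}x-S_{i-1}z\|^2-\|S_ix-S_iz\|^2.$$
Summing over $i$ and expanding $\|Tx-Tz\|^2$ proves (i).

Define $M$ on $\mathcal H^m$ by $(Mv)_i:=\sum_{j<i}v_j+v_i/\theta_i$. Then $\|M\|\le\ell$ and $\langle Rx,MRx\rangle\ge\frac12\nu(x)^2$. Moreover,
$$\pi_i(x):=P_{C_i}S_{i-1}x=x-(MRx)_i,$$
which proves (iv). The projection inequality gives
$$\langle R_ix,q_i-\pi_i(x)\rangle\le0\qquad\text{for all }q_i\in C_i.\tag{3}$$
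Hence
$$\langle Gx,z-x\rangle\le\sum_i\langle R_ix,z-q_i\rangle-\langle Rx,MRx\rangle .$$
For $q_i=\pi_i(z)$, the right side equals $\langle Rx,M(Rz-Rx)\rangle$, which proves (ii). The choice $q_i=P_{C_i}z$ proves (iii). □

Taking $z=P_Cx$ in (iii), we obtain
$$\nu(x)^2\le2\|Gx\|\operatorname{dist}(x,C),\qquad \nu(x)\le2\operatorname{dist}(x,C),\qquad \sigma(x)\|Gx\|\le\operatorname{dist}(x,C).\tag{4}$$

As $G$ is monotone and continuous, its resolvent $J_h:=(Id+hG)^{-1}$ is everywhere defined and nonexpansive for $h>0$. Its fixed-point set is $C$.

The next lemma is a smoothing estimate for resolvent steps of arbitrary sizes. It is in the spirit of the Ritt property of products of linear projections [11] and of the angle-bounded operators of Baillon and Haddad [12].

**Lemma 2.** *Let $h_n>0$, $z^{n+1}=J_{h_n}z^n$ and $t_n:=\sum_{j<n}h_j$. Then, for all $n\ge1$,*
$$\nu(z^n)\le c\,\nu(z^0),\qquad \|Gz^n\|\le\frac{c\,\nu(z^0)}{\sqrt{t_n}}.$$

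**Proof.** Write $\beta:=\ell\nu(z^0)$, $\nu_n:=\nu(z^n)$, $g_n:=\|Gz^n\|$ and $r_n:=\|z^n-z^0\|$. Lemma 1(iii) and (iv) give
$$2\langle Gz^n,z^n-z^0\rangle\ge(\nu_n-\beta)^2-\beta^2.\tag{5}$$
Expand $r_j^2=\|z^{j+1}-z^0+h_jGz^{j+1}\|^2$, apply (5) and sum over $j<n$. This yields
$$r_n^2+\sum_{j<n}h_j^2g_{j+1}^2+\sum_{j<n}h_j(\nu_{j+1}-\beta)^2\le\beta^2t_n.\tag{6}$$
In particular, $\sum_{j<n}h_j\nu_{j+1}^2\le4\beta^2t_n$.

Let $e_j:=\|Yz^j-Yz^{j+1}\|$. By Lemma 1(i) and (ii),
$$e_j^2\le2h_j\langle Gz^j-Gz^{j+1},Gz^{j+1}\rangle\le h_j(g_j^2-g_{j+1}^2),\qquad h_jg_{j+1}^2\le\ell\nu_{j+1}e_j .$$
Therefore
$$t_{j+1}^2g_{j+1}^2-t_j^2g_j^2\le h_j^2g_{j+1}^2+2\ell t_j\nu_{j+1}e_j-\frac{t_j^2e_j^2}{h_j}\le h_j^2g_{j+1}^2+\ell^2h_j\nu_{j+1}^2 .$$
Summing and using (6), we get $t_n^2g_n^2\le5\ell^2\beta^2t_n$, which gives the second assertion. Now (5) and (6) imply
$$(\nu_n-\beta)^2\le\beta^2+2g_nr_n\le(1+2\sqrt5\,\ell)\beta^2\le9\ell^2\beta^2 .$$
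Thus $\nu_n\le4\ell\beta=c\nu(z^0)$. □

## 3. Algorithm and Its Feasibility Result

We study the method of [3] without modification.

**Algorithm 1.** Choose positive sequences $\{\alpha_n\}$ and $\{\lambda_n\}$, a number $\mu>0$, and $x^1\in\mathcal H$. For $n\ge1$, choose $w^n\in\partial_2f(x^n,x^n)$ and set
$$d^n:=\sigma(x^n)Gx^n+\alpha_nw^n,\qquad \eta_n:=\max\{\mu,\|d^n\|\},\qquad x^{n+1}:=x^n-\frac{\lambda_n}{\eta_n}d^n .$$

**Assumption 1.** *Problem 1 has a solution $x^*$, and the following hold.*

*(A1) There is $\rho>0$ with $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y$.*

*(A2) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.*

*(A3) The map $x\mapsto\partial_2f(x,x)$ is bounded on bounded sets.*

*(A4) $\sum\lambda_n=\sum\alpha_n\lambda_n=\infty$, $\sum\lambda_n^2<\infty$ and $\alpha_n\to0$.*

*(A5) There is $M_0>0$ such that, for all $n$,*
$$\lambda_n\le M_0\alpha_n,\qquad 0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le M_0\lambda_n .$$

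**Remark 1.** Conditions (A1)–(A4) are those of [3]. The sequences proposed there are $\alpha_n=\alpha(n+1)^{-a}$ and $\lambda_n=\lambda(n+1)^{-b}$, with $a>0$, $b>1/2$ and $a+b\le1$. All of them satisfy (A5), because $a<b$ and $a-1\le-b$.

**Lemma 3** ([3], Theorem 1). *If Problem 1 has a solution $x^*$ and (A1)–(A4) hold, then Algorithm 1 converges strongly to $x^*$.*

By (A3) and (4), it follows that $\{w^n\}$ is bounded and $d^n\to0$. In particular, $\eta_n=\mu$ for large $n$.

The next lemma is the main step. It says that, under small perturbations, $\nu$ is halved within a controlled time and cannot grow much before then. The effective steps $\gamma_n\sigma(x^n)$ below need not be small, and we have no objective function that decreases along the iteration. We therefore compare the iterates with resolvent orbits on all time scales.

**Lemma 4.** *Let $\gamma_n>0$ and*
$$x^{n+1}=x^n-\gamma_n\big(\sigma(x^n)Gx^n+u^n\big),\qquad 0\le n<N.$$
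*Let $\delta:=\nu(x^0)>0$ and $r>0$. Suppose that, for all $n<N$,*
$$\nu(x^n)\ge\frac\delta2,\qquad 2\operatorname{dist}(x^n,C)\le r,\qquad \|u^n\|\le\varepsilon\delta,\qquad \gamma_nr\le\varepsilon\delta .$$
*Then*
$$\nu(x^N)\le2c\delta\qquad\text{and}\qquad\sum_{n<N}\gamma_n\le\frac{r}{\varepsilon\delta}.$$

**Proof.** Dilating the sets and the points, we may assume $\delta=1$. We use induction on $N$, the case $N=0$ being trivial. Thus $\nu_n:=\nu(x^n)\in[\frac12,2c]$ for $n<N$. By (4), $r\ge1$, so $\gamma_n\le\varepsilon$.

Put
$$h_n:=\gamma_n\sigma(x^n),\qquad g_n:=\|Gx^n\|,\qquad t_n:=\sum_{j<n}h_j,\qquad \Gamma(k,l):=\sum_{n=k}^{l-1}\gamma_n .$$
By (2), $2h_ng_n^2=\gamma_n\nu_n^2$. By (2) and (4), $\frac12\le\sigma(x^n)\le r^2/(2\nu_n^2)\le2r^2$. Hence
$$\gamma_n\le2h_n,\qquad \gamma_n\le8h_ng_n^2,\qquad h_n^2g_n^2\le\frac{2c^2\varepsilon}{r}h_n,\qquad h_n\le r.\tag{7}$$
We also put $L:=70c^4$ and record that $\varepsilon L=7\cdot10^{-7}$ and $c\sqrt\varepsilon\le2.5\cdot10^{-5}$.

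**Step 1: comparison with resolvent orbits.** For $k<N$, let $z^{k,k}:=x^k$ and $z^{k,n+1}:=J_{h_n}z^{k,n}$. Lemma 2 gives
$$\|Gz^{k,l}\|\le\frac{2c^2}{\sqrt{t_l-t_k}}\qquad(k<l\le N).\tag{8}$$
Let $\tilde x^n:=x^n-h_nGx^n$ and write $z^+:=z^{k,n+1}$. We have
$$\tilde x^n-z^+=(x^n-z^+)-h_nGx^n,\qquad x^n-z^{k,n}=(x^n-z^+)-h_nGz^+.$$
Expanding both squared norms and applying Lemma 1(i), we obtain
$$\|\tilde x^n-z^+\|^2+h_n\|Gx^n-Gz^+\|^2\le\|x^n-z^{k,n}\|^2+h_n^2g_n^2 .$$
Define
$$E(k,l):=\Big(\|x^l-z^{k,l}\|^2+\sum_{n=k}^{l-1}h_n\|Gx^n-Gz^{k,n+1}\|^2\Big)^{1/2}.$$
Since $\|x^{l+1}-\tilde x^l\|\le\varepsilon\gamma_l$, we have $E(k,l+1)\le(E(k,l)^2+h_l^2g_l^2)^{1/2}+\varepsilon\gamma_l$. Induction on $l$ and (7) now give
$$E(k,l)\le c\sqrt{\frac{2\varepsilon(t_l-t_k)}{r}}+\varepsilon\,\Gamma(k,l).\tag{9}$$

**Step 2: an estimate for $\Gamma$.** We claim that
$$\Gamma(k,l)\le L-1\qquad\text{whenever }k\le l\le N\text{ and }t_l-t_k\le\min\{t_k,r\}.\tag{10}$$
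We argue by induction on $l$. We may assume $s:=t_l-t_k>0$. Since $t_k\ge s$, there is a largest index $j<k$ with $t_k-t_j\ge s/2$. Then
$$t_k-t_{j+1}<s/2\le\min\{t_{j+1},r\}.$$
The induction hypothesis therefore applies to the pairs $(j+1,k)$ and $(k,l-1)$, and gives $\Gamma(j,l)\le2L$. Also $t_l-t_j\le s+s/2+h_j\le3r$. By (9),
$$E(j,l)\le c\sqrt{6\varepsilon}+2\varepsilon L\le1.$$
By (8), $\|Gz^{j,n+1}\|^2\le8c^4/s$ for $k\le n<l$. Using (7), Minkowski's inequality and $c\ge4$, we conclude that
$$\Gamma(k,l)\le8\sum_{n=k}^{l-1}h_ng_n^2\le8\big(1+\sqrt8\,c^2\big)^2\le67c^4\le L-1 .$$
This proves (10).

For an interval $I\subset[0,\infty)$, let $\Gamma(I)$ be the sum of $\gamma_n$ over all $n<N$ with $t_n\in I$. If $I$ has length at most $1$, then (7) gives $\Gamma(I)\le3\le L$. If $I=[u,u+s]$ with $s\le\min\{u,r\}$, then (10) gives $\Gamma(I)\le L$.

Now let $u\ge0$ and $s\ge1$. The interval $[u,u+s]$ is covered by the following intervals, each of one of these two kinds:

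- $[u,u+1]$;
- $[u+2^i,u+2^{i+1}]$ for $i\ge0$ with $2^i\le\min\{s,r\}$;
- $[u+jr,u+(j+1)r]$ for $1\le j\le s/r$.

Since $2+\log_2\xi\le4\xi^{1/4}$ for $\xi\ge1$, it follows that
$$\Gamma([u,u+s])\le L\Big(4\min\{s,r\}^{1/4}+\frac sr\Big).\tag{11}$$
In particular, $\Gamma(0,N)\le L(4r+t_N/r)$, and this also holds when $t_N<1$.

**Step 3: the total time.** Put $D_n:=\operatorname{dist}(x^n,C)$. By Lemma 1(iii) and $\gamma_n\le1$,
$$\|\tilde x^n-P_Cx^n\|^2\le D_n^2-h_n\nu_n^2+\tfrac12h_n\gamma_n\nu_n^2\le D_n^2-\frac{h_n}8 .$$
Thus $D_{n+1}^2\le D_n^2-h_n/8+2r\varepsilon\gamma_n$. Summing gives
$$\frac{t_N}8\le\frac{r^2}4+2\varepsilon L(4r^2+t_N).$$
Hence $t_N\le4r^2$, and so $\Gamma(0,N)\le8Lr\le r/\varepsilon$. This is the second assertion.

**Step 4: the last iterate.** Let $p\ge0$ be the least integer with $2^p>t_N$. For $0\le i<p$, let $k_i$ be the largest index with $t_N-t_{k_i}\ge2^i$, and put $k_p:=0$. Define $v^i:=z^{k_i,N}$.

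For $0\le i\le p$, we have $t_N-t_{k_i+1}<2^i$. Thus (7) and (11) give
$$t_N-t_{k_i}\le2^i+r,\qquad \Gamma(k_i,N)\le5L\big(2^{i/4}+2^i/r\big).$$
Put $\zeta:=4\cdot10^{-5}$, so that $\zeta\ge c\sqrt{2\varepsilon}+5\varepsilon L$. By (9),
$$\|x^N-v^i\|\le\zeta\big(2^{i/4}+2^i/r\big).\tag{12}$$
For $i<p$, both $\|Gv^i\|$ and $\|Gv^{i+1}\|$ are at most $2c^22^{-i/2}$ by (8). Lemma 1(i) and (12) then imply
$$\|Yv^i-Yv^{i+1}\|^2\le2\|Gv^i-Gv^{i+1}\|\,\|v^i-v^{i+1}\|\le24c^2\zeta\big(2^{-i/4}+2^{i/2}/r\big).$$
Since $2^i\le t_N\le4r^2$ for $i<p$,
$$\sum_{i<p}\|Yv^i-Yv^{i+1}\|\le c\sqrt{24\zeta}\left(\frac1{1-2^{-1/8}}+\frac{\sqrt2}{1-2^{-1/4}}\right)\le0.7c .$$
Finally, $\nu(v^p)\le c$ by Lemma 2, and $\|Yx^N-Yv^0\|\le4\zeta$ by (12). Therefore $\nu(x^N)\le1.7c+4\zeta\le2c$. □

We can now prove the main theorem.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\{x^n\}$ be generated by Algorithm 1, and put $W:=\limsup_n\|w^n\|<\infty$. Then $\nu(x^n)=O(\alpha_n)$, and*
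$$\limsup_{n\to\infty}\frac{\Delta(x^n)}{\alpha_n}\le KW,\qquad K:=10^{12}\Big(\frac m{\min_i\theta_i}\Big)^{11}.$$

**Proof.** Fix $W'>W$, and put $\Omega:=W'/\varepsilon$ and $\omega_n:=\nu(x^n)/\alpha_n$. Choose $r>0$ so small that
$$M_0r/\mu\le W',\qquad M_0\mu r/W'\le\tfrac12 .$$
By Lemma 3, there is $n_0$ such that $\eta_n=\mu$, $\|w^n\|\le W'$ and $2\operatorname{dist}(x^n,C)\le r$ for $n\ge n_0$. For these $n$, Algorithm 1 has the form in Lemma 4, with $\gamma_n=\lambda_n/\mu$ and $u^n=\alpha_nw^n$.

By (A5), $\|x^{n+1}-x^n\|=\gamma_n\|d^n\|=o(\alpha_n)$ and $\alpha_n/\alpha_{n+1}\to1$. Since $\nu$ is $2$-Lipschitz, we may enlarge $n_0$ so that
$$n\ge n_0,\ \ \omega_n\le\Omega\quad\Longrightarrow\quad\omega_{n+1}\le2\Omega.\tag{13}$$
To each $k\ge n_0$ we assign an index $k'>k$.

**Case I:** $\omega_k\le\Omega$. Put $k':=k+1$. Then $\omega_{k'}\le2\Omega$ by (13).

**Case II:** $\omega_k>\Omega$. Put $\delta:=\nu(x^k)$, so that $\varepsilon\delta>W'\alpha_k$. Since $\nu(x^n)\to0$, there is a first $k'>k$ with $\nu(x^{k'})<\delta/2$. For $n\ge k$, (A5) gives
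$$\|u^n\|\le W'\alpha_k\le\varepsilon\delta,\qquad \gamma_nr\le M_0\alpha_kr/\mu\le\varepsilon\delta .$$
Lemma 4 yields $\nu(x^n)\le2c\delta$ for $k\le n\le k'$, and $\sum_{n=k}^{k'-1}\gamma_n\le r/(W'\alpha_k)$. By (A5) again,
$$\frac1{\alpha_{k'}}-\frac1{\alpha_k}\le\frac{M_0\mu r}{W'\alpha_k}\le\frac1{2\alpha_k}.$$
Consequently $\omega_{k'}\le\frac34\omega_k$, and $\omega_n\le3c\,\omega_k$ for $k\le n\le k'$.

Along the sequence $n_0,n_0',n_0'',\dots$, the values of $\omega$ are therefore eventually at most $2\Omega$. Between consecutive terms they are then at most $6c\Omega$. Letting $W'\downarrow W$, we get $\limsup_n\omega_n\le6cW/\varepsilon$. The conclusion follows from Lemma 1(iv), since $6c\ell/\varepsilon=6144\cdot10^8\ell^{11}\le K$. □

**Corollary 1.** *In Theorem 1, suppose that $\operatorname{dist}(x,C)\le\kappa\Delta(x)^\tau$ near $x^*$, for some $\kappa>0$ and $\tau\in(0,1]$. Then $\operatorname{dist}(x^n,C)=O(\alpha_n^\tau)$. If also $1/\alpha_{n+1}-1/\alpha_n=o(\lambda_n)$, then $\|x^n-x^*\|^2=O(\alpha_n^\tau)$.*

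**Proof.** The first assertion is immediate. Put $e_n:=\|x^n-x^*\|$ and $\gamma_n:=\lambda_n/\mu$. Lemma 1(iii) and (A1) give
$$\langle d^n,x^n-x^*\rangle\ge\|\sigma(x^n)Gx^n\|^2+\alpha_n\big(\rho e_n^2+f(x^*,x^n)\big).$$
By (A2), $f(x^*,\cdot)$ is Lipschitz near $x^*$, and it is nonnegative on $C$. Hence $f(x^*,x^n)\ge-O(\alpha_n^\tau)$. For large $n$ we have $\gamma_n\le1$, and so, for some $B>0$,
$$e_{n+1}^2\le(1-2\rho\gamma_n\alpha_n)e_n^2+B\gamma_n\alpha_n^{1+\tau}.$$
Since $\alpha_n/\alpha_{n+1}=1+o(\gamma_n\alpha_n)$, the numbers $b_n:=e_n^2/\alpha_n^\tau$ eventually satisfy
$$b_{n+1}\le(1-\rho\gamma_n\alpha_n)b_n+2B\gamma_n\alpha_n.$$
Thus $\{b_n\}$ is bounded. □

We turn to the size of $\sigma$. Upper estimates of the following type appear in [5] (Theorem 3.1 and Corollary 3.4). The new part is the lower estimate. It is a cyclic counterpart of the equivalence between error bounds and Łojasiewicz inequalities for convex functions [13].

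**Theorem 2.** *Let $\mathcal B\not\subset C$ be either $\mathcal H$ or a closed ball centered in $C$. Put*
$$\kappa:=\sup_{x\in\mathcal B\setminus C}\frac{\operatorname{dist}(x,C)}{\Delta(x)},\qquad \bar\sigma:=\sup_{x\in\mathcal B\setminus C}\sigma(x).$$
*Then*
$$\frac{1+\kappa^2}2\le\bar\sigma\le2\ell^2\kappa^2 .$$
*In particular, $\sigma$ is bounded on bounded sets if and only if $\{C_i\}$ is boundedly linearly regular.*

**Proof.** For $x\in\mathcal B\setminus C$, (4) and Lemma 1(iv) give $\nu(x)\le2\kappa\ell\|Gx\|$. The upper estimate follows from (2).

For the lower estimate, assume $\bar\sigma<\infty$ and take $z\in\mathcal B\setminus C$. The point $x_h:=J_hz$ lies in $\mathcal B\setminus C$ and satisfies $z-x_h=hGx_h$. By Lemma 1(iii) and (2),
$$\|Gx_h\|\,\|z-x_h\|=\langle Gx_h,z-x_h\rangle\le\|Rx_h\|\Delta(z)\le\sqrt{2\bar\sigma-1}\,\|Gx_h\|\Delta(z).$$
Thus $\|z-x_h\|\le\sqrt{2\bar\sigma-1}\,\Delta(z)$, and $Gx_h\to0$ as $h\to\infty$. Since $T$ is nonexpansive, every weak cluster point of $x_h$ lies in $\operatorname{Fix}T=C$. Hence $\operatorname{dist}(z,C)^2\le(2\bar\sigma-1)\Delta(z)^2$. □

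The last theorem shows that large values occur along the iterates themselves when multipliers do not exist.

**Theorem 3.** *In Theorem 1, suppose that $f(\cdot,y)$ is upper semicontinuous at $x^*$ for every $y$, and that*
$$0\notin\partial_2f(x^*,x^*)+N_{C_1}(x^*)+\dots+N_{C_m}(x^*).\tag{14}$$
*Then*
$$\lim_{N\to\infty}\frac{\sum_{n\le N}\lambda_n\alpha_n\sigma(x^n)}{\sum_{n\le N}\lambda_n\alpha_n}=\infty .$$

**Proof.** Discarding finitely many terms, we may assume $\eta_n=\mu$ for all $n$. Put $A_N:=\sum_{n\le N}\lambda_n\alpha_n$, which tends to infinity, and
$$v_i^N:=\frac1{A_N}\sum_{n\le N}\lambda_n\sigma(x^n)R_ix^n,\qquad \bar w^N:=\frac1{A_N}\sum_{n\le N}\lambda_n\alpha_nw^n .$$
Summing the iteration gives $\bar w^N+\sum_iv_i^N=\mu(x^1-x^{N+1})/A_N\to0$.

Suppose that the means in the statement are bounded along a subsequence. By Theorem 1, $\|R_ix^n\|=O(\alpha_n)$. Therefore
$$\frac1{A_N}\sum_{n\le N}\lambda_n\sigma(x^n)\|R_ix^n\|\tag{15}$$
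is bounded along that subsequence. Passing to a further subsequence, we may assume $v_i^N\rightharpoonup v_i$ and $\bar w^N\rightharpoonup w$. Then $w+\sum_iv_i=0$.

For $q\in C_i$, inequality (3) gives
$$\langle R_ix^n,q-x^*\rangle\le\|R_ix^n\|\,\|\pi_i(x^n)-x^*\|.$$
Since $\pi_i(x^n)\to x^*$, $A_N\to\infty$ and (15) is bounded, averaging yields $\langle v_i,q-x^*\rangle\le0$. Thus $v_i\in N_{C_i}(x^*)$.

For every $y$, we also have
$$\limsup_n\langle w^n,y-x^*\rangle=\limsup_n\langle w^n,y-x^n\rangle\le\limsup_nf(x^n,y)\le f(x^*,y).$$
Hence $w\in\partial_2f(x^*,x^*)$, which contradicts (14). □

## 4. Examples

In this section $f(x,y):=\langle x-e,y-x\rangle$ for a given point $e$. Conditions (A1)–(A3) then hold, with $w^n=x^n-e$. In Examples 1–3, the parameters satisfy (A4) and (A5).

**Example 1 (the order in Theorem 1 is attained).** Let $\mathcal H=\mathbb R$, $m=1$, $C_1=(-\infty,0]$, $\theta_1=1$ and $e=1$. Then $x^*=0$ and $W=1$. For large $n$,
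$$x^{n+1}-x^n=\frac{\lambda_n\alpha_n}{\mu}\Big(1-x^n-\frac{\Delta(x^n)}{\alpha_n}\Big).$$
Since $x^n\to0$ and $\sum\lambda_n\alpha_n=\infty$, we must have $\limsup_n\Delta(x^n)/\alpha_n\ge1$.

**Example 2 (bounded extrapolation does not suffice).** Let $\mathcal H=\mathbb R^2$, $p\ge2$, $e=(1,0)$ and $T_i=P_{C_i}$, where
$$C_1=\{(s,t):t\ge|s|^p\},\qquad C_2=\{(s,t):t\le0\}.$$
Then $C=\{0\}$. In Algorithm 1, replace $\sigma(x^n)$ by any bounded nonnegative sequence. This includes the constant $1$, which gives the method of [2] applied to $T$, and every cap $\min\{\sigma(x^n),\sigma_{\max}\}$. We claim that, from every starting point,
$$\limsup_{n\to\infty}\frac{\Delta(x^n)}{\alpha_n^{p/(2p-1)}}>0.\tag{16}$$

Write $P_{C_1}x=(s,t)$. Then
$$|s|^p\le t\le\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2)\le2\Delta(x),$$
and so $\|x\|\le3\Delta(x)+(2\Delta(x))^{1/p}$. The first coordinate of $Gx$ equals that of the normal vector $x-P_{C_1}x$. Its absolute value is therefore at most
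$$p|s|^{p-1}\operatorname{dist}(x,C_1)\le2p\,\Delta(x)^{(2p-1)/p}.$$
If (16) failed, then $x^n\to0$, and the first coordinate of $Gx^n$ would be $o(\alpha_n)$. The first coordinate of $x^{n+1}-x^n$ would then be $(1+o(1))\lambda_n\alpha_n/\mu$. This contradicts $\sum\lambda_n\alpha_n=\infty$.

The exponent in (16) tends to $1/2$ as $p\to\infty$. With the true function $\sigma$, Theorem 1 gives the exponent $1$ for every $p$.

**Example 3 (general cutters).** Keep the sets and the bifunction of Example 2, and put
$$T_1x:=x+\vartheta(x)(P_{C_1}x-x),\qquad T_2:=\tfrac12(Id+P_{C_2}),$$
where $\vartheta(x)\in\{\frac12,1\}$. These are cutters satisfying the demi-closedness principle, with $\operatorname{Fix}T_i=C_i$.

Let $D:=\operatorname{dist}(x,C_1)$. Switching $\vartheta(x)$ changes $\|R_1x\|$ by $D/2$ and changes $\|R_2x\|$ by at most $D/4$. We can thus choose $\vartheta(x)$ so that
$$\|Gx\|\ge\big|\,\|R_1x\|-\|R_2x\|\,\big|\ge D/8.$$
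Then $\|R_1x\|\le8\|Gx\|$ and $\|R_2x\|\le9\|Gx\|$, so (2) gives $\sigma\le73$ everywhere. The argument of Example 2 applies and proves (16) for Algorithm 1 itself. Moreover, the sets are not boundedly linearly regular, since $\Delta(s,0)\le|s|^p$. Hence Theorems 1 and 2 do not extend to arbitrary cutters.

## 5. Conclusions

For relaxed projections and under Assumption 1, the extrapolation in the method of [3] keeps the constraint violation of order $\alpha_n$, whatever the geometry of the sets. Its large values are necessary for this: once they are capped, no exponent above $1/2$ can be guaranteed.

Two limitations should be noted. The constant $K$ comes from coarse estimates and is not meant for numerical use; its optimal dependence on $m$ remains open. Also, our comparison keeps $\{\alpha_n\}$ and $\{\lambda_n\}$ fixed. We do not claim that Algorithm 1 needs fewer iterations than a non-extrapolated method with differently tuned parameters.
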